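# LOW-RANK POSITIVE SEMIDEFINITE COMPLETIONS FOR GRAPHS WITH FEW EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with $m$ edges and let $k \geq 1$. Suppose that some partial matrix, specified on the diagonal and on the edges of $G$, has positive semidefinite completions but none of rank at most $k$. We prove that $G$ has at least $\binom{k+2}{2}-m$ vertices of degree exactly $k$, whatever its total number of vertices. If $m \leq \binom{k+2}{2}-3$, we also prove that the Colin de Verdière type parameter $\nu^=(G)$ exceeds $k$. Consequently, for $r \geq 1$, every realizable weighting of a graph with fewer than $\binom{r+3}{2}$ edges and no vertex of degree $r+1$ is realizable in $\mathbb{R}^r$, one dimension below Barvinok's bound. For arbitrary graphs with at most $\binom{r+3}{2}-3$ edges, the only obstruction is a super stable framework. This answers two questions of Laurent and Varvitsiotis in that range of edge numbers; in general they remain open.

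*Key words and phrases.* positive semidefinite matrices, rank, matrix completion, Distance Geometry, Gram dimension, Strong Arnold Property.

## 1. Introduction

We write $Sym_n$ for the space of real symmetric $n \times n$ matrices, with the scalar product $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $\mathcal{K}_n \subset Sym_n$ for the positive semidefinite cone. Part (a) of the next theorem is from [Barvinok 1995] and [Pataki 1998], and part (b) is from [Barvinok 2001].

**(1.1) Theorem.** *Let $\mathcal{A}\subset Sym_n$ be an affine subspace for which $\mathcal{K}_n\cap\mathcal{A}$ is non-empty and bounded, and let $k\geq 0$.*

*(a) If $\operatorname{codim}\mathcal{A}\leq\binom{k+2}{2}-1$, then every extreme point of $\mathcal{K}_n\cap\mathcal{A}$ has rank at most $k$.*

*(b) If $\operatorname{codim}\mathcal{A}=\binom{k+2}{2}$, $k\geq1$ and $n\geq k+2$, then some point of $\mathcal{K}_n\cap\mathcal{A}$ has rank at most $k$.*

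We study the case where the constraints come from a graph. Let $G=(V,E)$ be a simple graph with $V=\{1,\ldots,n\}$ and $m$ edges. Let $\mathcal{L}_G\subset Sym_n$ consist of the matrices that vanish at all off-diagonal positions outside $E$, and let $\pi$ be the orthogonal projection onto $\mathcal{L}_G$. A *completion* of $B\in\mathcal{L}_G$ is a matrix $X\in\mathcal{K}_n$ with $\pi(X)=B$.

The *Gram dimension* $\operatorname{gd}(G)$ of [Laurent and Varvitsiotis 2014] is the least $k$ such that every $B$ that has a completion has one of rank at most $k$. If a semidefinite program with data in $\mathcal{L}_G$ attains its optimum, it does so at a matrix of rank at most $\operatorname{gd}(G)$.

Theorem 1.1(a) gives $\operatorname{gd}(G)\leq k$ when $m+n<\binom{k+2}{2}$. Our first result shows that the only diagonal constraints that need to be counted are those at vertices of one particular degree.

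**(1.2) Theorem.** *Let $k\geq1$ and let $G$ be a graph with $m$ edges and exactly $j$ vertices of degree $k$. If*
$$m+\min\{j,\ k+1\}<\binom{k+2}{2},$$
*then $\operatorname{gd}(G)\leq k$.*

For cubic graphs, this lowers the bound on the rank from about $\sqrt{5n}$ to about $\sqrt{3n}$. The inequality is sharp for all $k\geq4$ and $0\leq j\leq k+1$ (Example 2.2).

Next we ask which graphs actually require rank greater than $k$. A matrix $M\in\mathcal{L}_G\cap\mathcal{K}_n$ has the *Strong Arnold Property* if no non-zero $Y\in\mathcal{L}_G^{\perp}$ satisfies $MY=0$. The largest corank of such a matrix is denoted by $\nu^=(G)$. This parameter was introduced in [van der Holst 2003], following [Colin de Verdière 1998].

If $M$ has the Strong Arnold Property and $X\in\mathcal{K}_n$ has range $\ker M$, then $X$ is the only completion of $\pi(X)$. Hence $\operatorname{gd}(G)\geq\nu^=(G)$. Laurent and Varvitsiotis proved this inequality and asked whether it can be strict. They showed that $\operatorname{gd}(G)\leq k$ is equivalent to $\nu^=(G)\leq k$ when $k\leq4$. Our second result gives the equivalence for every $k$, provided that $G$ has few edges.

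**(1.3) Theorem.** *Let $k\geq1$ and let $G$ be a graph with $m$ edges and $h$ vertices of degree at least $k$. Suppose that*
$$m\leq\binom{k+2}{2}\qquad\text{and}\qquad m+h\leq\binom{k+2}{2}+k-1. \tag{1.3.1}$$
*Then $\operatorname{gd}(G)\leq k$ if and only if $\nu^=(G)\leq k$.*

Condition (1.3.1) holds for every graph with $m\leq\binom{k+2}{2}-3$. Indeed, in that case $hk\leq 2m<k(k+3)$, so $h\leq k+2$.

**Why the diagonal is cheap.** A vertex of degree less than $k$ can be lengthened inside $\mathbb{R}^k$ without disturbing its scalar products with its neighbors. We may therefore first shorten all such vertices as far as possible. This forces the completions into a face of $\mathcal{K}_n$ exposed by a matrix of $\mathcal{L}_G$. Since $\mathcal{L}_G$ is invariant under diagonal scaling, each of these vertices makes one constraint redundant on that face. Vertices of degree exactly $k$ are the borderline case, and we treat them by a connectedness argument.

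Section 2 contains the consequences for Distance Geometry, Section 3 the proofs, and Section 4 a comparison with earlier work.

## 2. Applications to Distance Geometry

Following [Belk and Connelly 2007], we call a graph $G$ *$r$-realizable* if for any points $u_1,\ldots,u_n$ in any Euclidean space there are points $v_1,\ldots,v_n\in\mathbb{R}^r$ with $\|v_i-v_l\|=\|u_i-u_l\|$ for all $\{i,l\}\in E$. A graph with fewer than $\binom{r+2}{2}$ edges is $r$-realizable [Barvinok 1995]. The same holds with exactly $\binom{r+2}{2}$ edges, unless the graph is $K_{r+2}$ together with isolated vertices [Barvinok 2001].

We use two known facts.

- If $\operatorname{gd}(G)\leq r+1$, then $G$ is $r$-realizable. This is proved in Section 2.3 of [Laurent and Varvitsiotis 2014], by an argument of Schrijver.
- The largest dimension of a super stable bar framework on a connected component of $G$ is $\nu^=(G)-1$ [Oba and Tanigawa 2024].

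Here a framework whose affine span has dimension $d$ is *super stable* if it has a positive semidefinite equilibrium stress matrix of corank $d+1$ and its edge directions lie on no conic at infinity. Its edge lengths then determine it up to congruence, in all dimensions [Connelly 1982].

**(2.1) Theorem.** *Let $r\geq1$ and let $G$ be a graph with $m$ edges.*

*(a) If $G$ has fewer than $\binom{r+3}{2}-m$ vertices of degree exactly $r+1$, then $G$ is $r$-realizable.*

*(b) Suppose that $m\leq\binom{r+3}{2}-3$ or, more generally, that (1.3.1) holds with $k=r+1$. Then the following are equivalent:*

1. *$G$ is $r$-realizable;*
2. *no component of $G$ has a super stable framework of dimension greater than $r$;*
3. *$\operatorname{gd}(G)\leq r+1$.*

*Proof.* Part (a) follows from Theorem 1.2 with $k=r+1$ and the first fact above. In part (b), condition 1 implies condition 2, since a super stable framework is determined by its edge lengths. Condition 2 says that $\nu^=(G)\leq r+1$, which implies condition 3 by Theorem 1.3. Condition 3 implies condition 1 by the first fact. □

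Condition 3 says that every assignment of distances to the edges that is realizable on some unit sphere is realizable on $\mathbb{S}^r$. Whether this always follows from Euclidean $r$-realizability is the second question left open by Laurent and Varvitsiotis.

Part (a) contains the graph theorem of [Barvinok 2001]. If $m=\binom{r+2}{2}$ and $G$ is not $r$-realizable, then $G$ has $r+2$ vertices of degree $r+1$. They exhaust the degree sum, so they form a complete graph and all other vertices are isolated.

**(2.2) Example.** Let $k=r+1\geq4$ and $0\leq j\leq k+1$. In $K_{k+1}$, leave $j$ vertices unchanged. Split each of the others into two adjacent vertices that share its $k$ edges as evenly as possible. The new vertices have degree at most $\lceil k/2\rceil+1<k$. Thus the resulting graph has $\binom{k+2}{2}-j$ edges and exactly $j$ vertices of degree $k$.

Give length $0$ to the new edges and length $1$ to the old ones. Every realization is then a regular simplex of dimension $r+1$. Hence Theorems 1.2 and 2.1(a) are sharp.

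**(2.3) Example.** The $3$-realizable graphs are those with no $K_5$ or $K_{2,2,2}$ minor [Belk and Connelly 2007]. The difficult step of that theorem concerns two cubic graphs: the Wagner graph, with 12 edges, and the pentagonal prism, with 15. They are treated by folding arguments in [Belk 2007] and, for the Gram dimension, in [Laurent and Varvitsiotis 2014].

Take $k=4$, so that $\binom{k+2}{2}=15$. Theorem 1.2 gives $\operatorname{gd}\leq 4$ for the Wagner graph at once. For the prism, Theorem 1.3 deduces $\operatorname{gd}\leq4$ from the earlier result $\nu^=\leq4$ of [van der Holst 2003].

We can also say exactly when obstructions other than the simplex first appear.

**(2.4) Theorem.** *Let $r\geq2$. A graph with at most $\binom{r+2}{2}+1$ edges is $r$-realizable if and only if it has no $K_{r+2}$ minor. For every $r\geq3$, this equivalence fails for some graph with $\binom{r+2}{2}+2$ edges.*

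*Proof.* Put $k=r+1$. A $K_{k+1}$ minor prevents $r$-realizability, as in Example 2.2. Conversely, suppose that $m\leq\binom{k+1}{2}+1$ and that $G$ is not $r$-realizable. Since $k\geq3$, the degree sum gives $h\leq k+1$, so (1.3.1) holds. By Theorem 2.1(b), there is an $M\in\mathcal{L}_G\cap\mathcal{K}_n$ of corank at least $k+1$ with the Strong Arnold Property.

This property means that every quadratic form on $\ker M$ is the restriction of an element of $\mathcal{L}_G$. Let $Z=\{i: M_{ii}=0\}$. Lemma 3.2 below gives
$$\binom{\dim\ker M+1}{2}\leq m+|Z|,$$
so $|Z|\geq k$. The set $Z$ is a clique, because non-adjacent $i,l\in Z$ would give a matrix $Y=e_ie_l^t+e_le_i^t\in\mathcal{L}_G^\perp$ with $MY=0$. If $|Z|>k$, we are done.

If $|Z|=k$, the same inequality shows that $M$ has corank $k+1$. So $\ker M$ is spanned by the $e_i$, $i\in Z$, and a vector $x$ that vanishes on $Z$. The support of $x$ induces a connected subgraph: otherwise, by positive semidefiniteness, the restrictions of $x$ to its components would all lie in $\ker M$. Every $i\in Z$ has a neighbor in this support, since otherwise we could take $Y=e_ix^t+xe_i^t$. Contracting the support gives a $K_{k+1}$ minor.

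For the last assertion, let $k\geq4$. Delete from $K_{k+2}$ the edges of three disjoint stars that cover all the vertices, each star having at least one edge. There remain $\binom{k+1}{2}+2$ edges. If $x$ is the indicator vector of the three centers, then $xx^t$ lies in $\mathcal{L}_G$ and has corank $k+1$. It has the Strong Arnold Property, since the equation $Yx=0$ at a leaf forces the entry of $Y\in\mathcal{L}_G^\perp$ on the corresponding deleted edge to vanish. So the graph is not $r$-realizable. A $K_{k+1}$ minor on $k+2$ vertices would require a clique of size $k$, but the graph has three disjoint non-edges. □

**Finding the realization.** Barvinok asked how to find the realization in his graph theorem, and what the right "spring attachment" for it would be. The following answer uses a single semidefinite program. In place of attaching springs, we pull each vertex of small degree as far as possible into a new dimension of its own.

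Let $G$ be connected, with $n\geq2$ and edge lengths $\rho_{il}$. Consider the pairs $(X,\delta)$ where $X\in\mathcal{K}_n$ satisfies $X\mathbf{1}=0$, the vector $\delta\in\mathbb{R}^n$ is non-negative and vanishes at all vertices of degree greater than $r$, and
$$X_{ii}-2X_{il}+X_{ll}+\delta_i+\delta_l=\rho_{il}^2\qquad\text{for}\quad\{i,l\}\in E.$$
These pairs form a compact convex set. Let $\mathcal{P}$ be the face of this set on which $\delta_1+\ldots+\delta_n$ is largest.

**(2.5) Theorem.** *Suppose that the lengths $\rho_{il}$ are realized by $n$ affinely independent points. Suppose also that $m+h<\binom{r+3}{2}$, where $h$ is the number of vertices of degree greater than $r$. Then every extreme point $(X,\delta)$ of $\mathcal{P}$ has $\operatorname{rank}X\leq r$. A realization of the $\rho_{il}$ in $\mathbb{R}^r$ is obtained from vectors with Gram matrix $X$ by moving each vertex at most once.*

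*Proof.* The program is strictly feasible, so the dual optimum is attained. Let $\mathcal{S}=\{M\in\mathcal{L}_G: M\mathbf{1}=0\}$ be the $m$-dimensional space of weighted Laplacians of $G$. A dual solution is a positive semidefinite $M\in\mathcal{S}$ such that $M_{ii}\geq1$ at all vertices of degree at most $r$, and $MX=0$ on $\mathcal{P}$.

Let $U=\ker M$ and $u=\dim U$. For $d\in U$ and $D=\operatorname{diag}(d)$, the matrix $DM+MD$ lies in $\mathcal{S}$ and vanishes as a quadratic form on $U$. Its diagonal entries are $2d_iM_{ii}$, so these matrices span a space of dimension at least $u-h$.

Hence, with $\delta$ fixed, $X$ is an extreme point of a set cut out by at most $m-u+h$ equations from the cone of positive semidefinite matrices with range in $U\cap\mathbf{1}^{\perp}$. If $\operatorname{rank}X\geq r+1$, then $u\geq r+2$, and Theorem 1.1(a) gives $m-u+h\geq\binom{r+2}{2}$. Therefore $m+h\geq\binom{r+3}{2}$, a contradiction.

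Let $v_1,\ldots,v_n\in\mathbb{R}^r$ have Gram matrix $X$. We treat the vertices $i$ with $\delta_i>0$ one at a time. Such a vertex has at most $r$ neighbors, so there is a unit vector $w$ orthogonal to their affine hull. Replacing $v_i$ by $v_i+\tau w$ adds $\tau^2+2\tau\langle w,v_i-v_l\rangle$ to the squared length of the edge $\{i,l\}$. This amount is the same for all neighbors $l$, and we choose $\tau$ to make it $\delta_i$. □

An extreme point of $\mathcal{P}$ can be found by the rank reduction procedure of [Alfakih and Wolkowicz 1998]. Any realizable lengths satisfy the first hypothesis after the same arbitrarily small $\epsilon>0$ is added to every $\rho_{il}^2$. The second hypothesis holds for every connected graph with $\binom{r+2}{2}$ edges other than $K_{r+2}$, since then $h\leq r+1$.

## 3. Proofs

Fix $G$ and $k\geq1$. Let $\mathcal{C}=\pi(\mathcal{K}_n)$, and let $\mathcal{C}_k\subset\mathcal{C}$ be the image of the matrices of rank at most $k$. The diagonal of a positive semidefinite matrix bounds all its entries. Therefore $\mathcal{C}$ and $\mathcal{C}_k$ are closed, and the completions of any $B$ form a compact convex set. We write $E_{ii}=e_ie_i^t$.

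**(3.1) Faces.** For a subspace $U\subset\mathbb{R}^n$, let $\mathcal{K}(U)$ be the set of matrices in $\mathcal{K}_n$ with range in $U$. It is a face of $\mathcal{K}_n$, and it can be identified with $\mathcal{K}_{\dim U}$ in a way that preserves ranks. If $M,X\in\mathcal{K}_n$, then $\langle M,X\rangle=0$ if and only if $X\in\mathcal{K}(\ker M)$.

Let $\mathcal{F}=\mathcal{K}_n\cap\mathcal{A}$ for an affine subspace $\mathcal{A}$, and let $X\in\mathcal{F}$ have rank $t$. Then $\mathcal{F}(X)=\mathcal{F}\cap\mathcal{K}(\operatorname{range}X)$ is a face of $\mathcal{F}$ of dimension at least $\binom{t+1}{2}-\operatorname{codim}\mathcal{A}$. Its relative boundary consists precisely of its points of rank less than $t$.

The first lemma counts the constraints that survive on a face.

**(3.2) Lemma.** *Let $M\in\mathcal{L}_G\cap\mathcal{K}_n$, let $U=\ker M$ and let $Z=\{i:M_{ii}=0\}$. The restrictions to $U$ of the quadratic forms in $\mathcal{L}_G$ form a space of dimension at most $m+|Z|$. Hence, if $B\in\mathcal{C}$ and $\langle M,B\rangle=0$, the completions of $B$ form a section of $\mathcal{K}(U)$ by an affine subspace of codimension at most $m+|Z|$.*

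*Proof.* For $i\notin Z$, the matrices $E_{ii}M+ME_{ii}$ lie in $\mathcal{L}_G$ and vanish as forms on $U$. Their diagonals $2M_{ii}e_i$ are linearly independent. So the restriction map on $\mathcal{L}_G$, a space of dimension $m+n$, has a kernel of dimension at least $n-|Z|$. Finally, every completion $X$ of $B$ satisfies $\langle M,X\rangle=\langle M,B\rangle=0$, so it lies in $\mathcal{K}(U)$. □

The next lemma carries out the shortening of the vertices.

**(3.3) Lemma.** *Suppose that $\operatorname{gd}(G)>k$. Then there are $B\in\mathcal{C}\setminus\mathcal{C}_k$ and $M\in\mathcal{L}_G\cap\mathcal{K}_n$ with $\langle M,B\rangle=0$ such that every vertex $i$ with $M_{ii}=0$ has the following two properties:*

*(a) $B-\delta E_{ii}\in\mathcal{C}_k$ for some $\delta\geq0$;*

*(b) the degree of $i$ is at least $k$.*

*Proof.* Call $(B,M)$ *admissible* if $B\in\mathcal{C}\setminus\mathcal{C}_k$, $M\in\mathcal{L}_G\cap\mathcal{K}_n$ and $\langle M,B\rangle=0$. Admissible pairs exist, since we allow $M=0$. Call a vertex $i$ *tight* for $B$ if $B-\delta E_{ii}\notin\mathcal{C}$ for all $\delta>0$.

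*Claim.* If $B\in\mathcal{C}\setminus\mathcal{C}_k$ and $T$ is a non-empty set of vertices that are tight for $B$, then there is an admissible pair $(B',M')$ with $M'_{ii}>0$ for all $i\in T$.

To prove this, let $\mathcal{D}$ be the cone of non-negative diagonal matrices supported on $T$. For $\epsilon>0$, choose $D_\epsilon\in\mathcal{D}$ of largest trace subject to $B+\epsilon I-D_\epsilon\in\mathcal{C}$. As $\epsilon\to0$, the matrices $D_\epsilon$ stay bounded. Any limit point $D$ satisfies $B-D\in\mathcal{C}$, and hence $B-D_{ii}E_{ii}\in\mathcal{C}$ for each $i\in T$. By tightness, $D=0$. Since $\mathcal{C}_k$ is closed, we can fix $\epsilon>0$ such that
$$B'=B+\epsilon I-D_\epsilon\in\mathcal{C}\setminus\mathcal{C}_k .$$

The convex set
$$\big\{B+\epsilon I-D:\ D\in\mathcal{D},\ \operatorname{tr}D>\operatorname{tr}D_\epsilon\big\}$$
is disjoint from the cone $\mathcal{C}$, and its closure contains $B'$. So some non-zero $M'\in\mathcal{L}_G$ defines a functional that is non-negative on $\mathcal{C}$ and non-positive on this set. It follows that $M'\in\mathcal{K}_n$ and $\langle M',B'\rangle=0$. Taking $D=(1+\operatorname{tr}D_\epsilon)E_{ii}$ with $i\in T$, we obtain
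$$(1+\operatorname{tr}D_\epsilon)M'_{ii}\ \geq\ \langle M',B+\epsilon I\rangle\ \geq\ \epsilon\operatorname{tr}M'\ >\ 0 .$$
This proves the claim.

Now choose an admissible pair $(B,M)$ for which $T=\{i:M_{ii}>0\}$ is as large as possible. Let $i\notin T$, and let $\delta\geq0$ be the largest number for which $\widehat{B}=B-\delta E_{ii}$ lies in $\mathcal{C}$. Then $i$ is tight for $\widehat{B}$. Since $\langle M,\widehat{B}\rangle=0$, so is every vertex of $T$. If $\widehat{B}\notin\mathcal{C}_k$, the claim applied to $T\cup\{i\}$ contradicts the choice of $(B,M)$. This proves (a).

Let $p_1,\ldots,p_n\in\mathbb{R}^k$ be vectors whose Gram matrix completes $\widehat{B}$. If $i$ had fewer than $k$ neighbors, there would be a unit vector $w$ orthogonal to the vectors of all its neighbors. Replacing $p_i$ by a suitable $p_i+\tau w$ would increase $\|p_i\|^2$ by $\delta$ and change no other specified entry. Then $B\in\mathcal{C}_k$, a contradiction. This proves (b). □

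Next we remove the vertices at which $M$ vanishes.

**(3.4) Lemma.** *Let $B$ and $M$ be as in Lemma 3.3. Suppose that $Z=\{i:M_{ii}=0\}$ has $z\leq k$ elements, and put $t=k+1-z$. Let $m'$ be the number of edges of $G-Z$, and write $\ker M=\mathbb{R}^Z\oplus U'$ with $U'\subset\mathbb{R}^{V\setminus Z}$. Then $m'\geq\binom{t+1}{2}$. If equality holds, then $\dim U'\leq t$.*

*Proof.* Let $X$ be a completion of $B$, written as the Gram matrix of vectors $p_1,\ldots,p_n$. Decompose each $p_i$ into its projection onto the span of $\{p_l:l\in Z\}$ and an orthogonal remainder. This gives $X=X_0+X_1$ with $X_0,X_1\in\mathcal{K}_n$, where $\operatorname{rank}X_0\leq z$ and the rows of $X_1$ indexed by $Z$ vanish.

Let $B'$ be the partial matrix on $G-Z$ defined by $X_1$. Adding $X_0$ to any completion of $B'$, padded with zeros, gives a completion of $B$. Hence $B'$ has no completion of rank at most $t-1$.

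Let $M'$ be the principal submatrix of $M$ on $V\setminus Z$. It has a positive diagonal, its kernel is $U'$, and $\langle M',B'\rangle=\langle M,X_1\rangle=0$. By Lemma 3.2 for $G-Z$, the completions of $B'$ form a bounded section of $\mathcal{K}(U')$ of codimension at most $m'$. By Theorem 1.1(a), this codimension is at least $\binom{t+1}{2}$.

Suppose that $m'=\binom{t+1}{2}$. If $t\geq2$, Theorem 1.1(b) gives $\dim U'\leq t$. If $t=1$, then $G-Z$ has a single edge. Since $M'$ has a positive diagonal, its corank is then at most $1$. □

*Proof of Theorem 1.2.* Suppose that $\operatorname{gd}(G)>k$. Take $B$ and $M$ from Lemma 3.3, and let $Z=\{i:M_{ii}=0\}$. If $|Z|\leq k$, put $Z_1=Z$. Otherwise let $Z_1$ be any subset of $Z$ with $k+1$ elements. Put $z=|Z_1|$ and $t=k+1-z$.

The graph $G-Z_1$ has at least $\binom{t+1}{2}$ edges. This is Lemma 3.4 if $t\geq1$, and it is trivial if $t=0$. Let $j_1\leq\min\{j,k+1\}$ be the number of vertices of degree $k$ in $Z_1$. By Lemma 3.3(b), the other vertices of $Z_1$ have degree at least $k+1$. Hence at least $z(k+1)-j_1-\binom z2$ edges meet $Z_1$. Since
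$$\binom{t+1}{2}+z(k+1)-\binom z2=\binom{k+2}{2}, \tag{3.4.1}$$
we obtain $m+j_1\geq\binom{k+2}{2}$, contrary to the hypothesis. □

The proof of Theorem 1.3 needs two more lemmas. The first one produces the Strong Arnold Property.

**(3.5) Lemma.** *Let $B\in\mathcal{C}$, and let $A$ be an $n\times s$ matrix such that $A^tXA$ is positive definite for every completion $X$ of $B$. Then $\nu^=(G)\geq s$.*

*Proof.* By compactness, the hypothesis persists when $B$ is replaced by $B+\epsilon I$ for a small $\epsilon>0$. So we may assume that $B$ has a positive definite completion.

The function $\det X/\det(A^tXA)$ is continuous on the set of completions and vanishes at the singular ones. It therefore attains its maximum at a positive definite $X$. The gradient of its logarithm at this point,
$$M=X^{-1}-A(A^tXA)^{-1}A^t,$$
is orthogonal to $\mathcal{L}_G^{\perp}$, so $M\in\mathcal{L}_G$. We have $M=X^{-1/2}(I-P)X^{-1/2}$, where $P$ is the orthogonal projection onto the range of $X^{1/2}A$. Thus $M\in\mathcal{K}_n$, and $\ker M$ is the range of $XA$, which has dimension $s$.

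Suppose that $MY=0$ for a non-zero $Y\in\mathcal{L}_G^\perp$. Since the set of completions is bounded, $X+\tau Y$ is a singular completion of $B$ for some $\tau$. Let $v\neq0$ lie in its kernel. Then $Xv=-\tau Yv$ belongs to $\ker M$, which is the range of $XA$. Hence $v$ lies in the range of $A$. This contradicts the positive definiteness of $A^t(X+\tau Y)A$. So $M$ has the Strong Arnold Property. □

**(3.6) Lemma.** *Let $\mathcal{F}=\mathcal{K}_n\cap\mathcal{A}$ be non-empty and bounded, and suppose that $\operatorname{codim}\mathcal{A}\leq\binom{k+2}{2}-2$. Then the set $\mathcal{R}$ of matrices of rank at most $k$ in $\mathcal{F}$ is connected, and $\mathcal{F}=\operatorname{conv}\mathcal{R}$.*

*Proof.* By Theorem 1.1(a), the compact set $\mathcal{R}$ contains all extreme points of $\mathcal{F}$. This gives the second assertion.

Suppose that $\mathcal{R}$ is the union of disjoint non-empty compact sets $\mathcal{R}_1$ and $\mathcal{R}_2$. Choose $X\in\mathcal{F}$ of least rank such that the face $\mathcal{F}(X)$ meets both. Then $\operatorname{rank}X>k$, since otherwise $\mathcal{F}(X)$ would be a connected subset of $\mathcal{R}$. By (3.1), $\dim\mathcal{F}(X)\geq2$, so the relative boundary $\partial\mathcal{F}(X)$ is connected. It contains all points of $\mathcal{F}(X)\cap\mathcal{R}$, so it meets both $\mathcal{R}_1$ and $\mathcal{R}_2$.

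Let $Y\in\partial\mathcal{F}(X)$. By the choice of $X$, the face $\mathcal{F}(Y)$ meets only one of the two sets, say $\mathcal{R}_1$. All its extreme points then lie in $\mathcal{R}_1$, so $Y\in\operatorname{conv}\mathcal{R}_1$. On the other hand, $Y\notin\operatorname{conv}\mathcal{R}_2$, because every point of $\mathcal{F}$ that enters a convex representation of $Y$ with positive weight belongs to $\mathcal{F}(Y)$.

Thus the closed sets $\operatorname{conv}\mathcal{R}_1$ and $\operatorname{conv}\mathcal{R}_2$ split $\partial\mathcal{F}(X)$ into two disjoint non-empty parts, a contradiction. □

*Proof of Theorem 1.3.* We know that $\nu^=(G)\leq\operatorname{gd}(G)$. Assume that $\operatorname{gd}(G)>k$. We shall verify the hypothesis of Lemma 3.5 with $s=k+1$. Take $B$ and $M$ from Lemma 3.3, and let $Z=\{i:M_{ii}=0\}$. Then $|Z|\leq h$ by Lemma 3.3(b).

*Case 1: some vertex $i\in Z$ has degree exactly $k$.* Let $\mathcal{F}$ be the set of completions of the restriction of $B$ to $G-i$. The $i$-th row of $M$ vanishes, so Lemma 3.2 applies to $G-i$ and the corresponding submatrix of $M$. It shows that $\mathcal{F}$ is a section of a positive semidefinite cone, of codimension at most
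$$(m-k)+(|Z|-1)\ \leq\ \binom{k+2}{2}-2 .$$
By Lemma 3.6, the set $\mathcal{R}$ of matrices of rank at most $k$ in $\mathcal{F}$ is connected, and $\mathcal{F}=\operatorname{conv}\mathcal{R}$.

Let $N$ be the set of the $k$ neighbors of $i$, and let $\beta=(B_{il})_{l\in N}$. For $X\in\mathcal{F}$, let $X[N]$ be its principal submatrix on $N$, and define the $(k+1)\times(k+1)$ matrix
$$Q(X)=\begin{pmatrix}B_{ii}&\beta^t\\ \beta&X[N]\end{pmatrix}.$$
Let $\mathcal{R}_+$ be the set of those $X\in\mathcal{R}$ for which $Q(X)$ is positive semidefinite. This set is closed. It is also non-empty: by Lemma 3.3(a), some $B-\delta E_{ii}$ has a completion of rank at most $k$, and deleting the $i$-th row and column of that completion gives a point of $\mathcal{R}_+$.

We claim that $Q(X)$ is positive definite for every $X\in\mathcal{R}_+$. Otherwise, both $X$ and $Q(X)$ are Gram matrices of vectors in $\mathbb{R}^k$. The two families have the same Gram matrix on $N$, so after an orthogonal transformation of $\mathbb{R}^k$ they coincide on $N$. Together they give a completion of $B$ of rank at most $k$, which is impossible.

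It follows that $\mathcal{R}_+$ is also open in $\mathcal{R}$, so $\mathcal{R}_+=\mathcal{R}$. Since $Q$ is an affine map, $Q(X)$ is positive definite for all $X\in\operatorname{conv}\mathcal{R}=\mathcal{F}$. In particular, every completion of $B$ has a positive definite principal submatrix on $N\cup\{i\}$. Lemma 3.5 applies, with the corresponding coordinate vectors as the columns of $A$.

*Case 2: all vertices of $Z$ have degree at least $k+1$, and $|Z|\leq k$.* Put $z=|Z|$ and $t=k+1-z$. At least $z(k+1)-\binom z2$ edges meet $Z$. By (1.3.1) and (3.4.1), the graph $G-Z$ has at most $\binom{t+1}{2}$ edges. Lemma 3.4 now gives $\dim\ker M\leq z+t=k+1$.

Every completion of $B$ has its range in $\ker M$ and has rank at least $k+1$. So $\dim\ker M=k+1$, and every completion has range exactly $\ker M$. Lemma 3.5 applies, with a basis of $\ker M$ as the columns of $A$.

*Case 3: all vertices of $Z$ have degree at least $k+1$, and $|Z|\geq k+1$.* Choose $Z_1\subset Z$ with $k+1$ elements. At least $(k+1)^2-\binom{k+1}{2}=\binom{k+2}{2}$ edges meet $Z_1$, and more than that unless $Z_1$ is a clique. By (1.3.1), $Z_1$ is a clique. Every completion of the identity matrix then has the identity as its principal submatrix on $Z_1$, and Lemma 3.5 applies once more. □

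## 4. Related Results

Several ingredients of Section 3 have antecedents. Subtracting as much as possible from the diagonal of a positive semidefinite matrix is the basic step of minimum trace factor analysis, see [Shapiro 1982]. There, all off-diagonal entries are specified.

Diagonal scaling, which we use in Lemma 3.2, has been used to bound Colin de Verdière type parameters in terms of the number of edges, see [Pendavingh 1998] and [Hall, Hogben, Martin and Shader 2010]. Those arguments start from a matrix with the Strong Arnold Property. Lemma 3.3 makes a count of this kind available for the Gram dimension, where no such matrix is given in advance.

Lemma 3.5 is a variant of the maximum determinant completion of [Grone, Johnson, Sá and Wolkowicz 1984]. The gluing of two Gram representations in Case 1 is the standard clique-sum argument. The idea of flattening a framework by means of the stress at an extremal configuration comes from [Belk 2007].

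A polynomial time construction for Theorem 1.1(b), with general constraints, was given in [Ai, Huang and Zhang 2008]. Theorem 2.5 applies only to graphs, but it covers edge numbers beyond the reach of Theorem 1.1.

We do not prove that $\operatorname{gd}(G)=\nu^=(G)$ for all graphs, nor that Euclidean and spherical realizability always agree. Our argument needs a bound on the number of edges in two places. Case 1 uses the connectedness of Lemma 3.6, and Cases 2 and 3 use the bound $m\leq\binom{k+2}{2}$. Removing condition (1.3.1) from Theorem 1.3 would settle both questions.

## References

[Ai, Huang and Zhang 2008] W. Ai, Y. Huang and S. Zhang, On the low rank solutions for linear matrix inequalities, *Mathematics of Operations Research*, **33** (2008), 965–975.

[Alfakih and Wolkowicz 1998] A. Alfakih and H. Wolkowicz, On the embeddability of weighted graphs in Euclidean spaces, Report CORR 98-12, University of Waterloo, 1998.

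[Barvinok 1995] A. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete & Computational Geometry*, **13** (1995), 189–202.

[Barvinok 2001] A. Barvinok, A remark on the rank of positive semidefinite matrices subject to affine constraints, *Discrete & Computational Geometry*, **25** (2001), 23–31.

[Belk 2007] M. Belk, Realizability of graphs in three dimensions, *Discrete & Computational Geometry*, **37** (2007), 139–162.

[Belk and Connelly 2007] M. Belk and R. Connelly, Realizability of graphs, *Discrete & Computational Geometry*, **37** (2007), 125–137.

[Colin de Verdière 1998] Y. Colin de Verdière, Multiplicities of eigenvalues and tree-width of graphs, *Journal of Combinatorial Theory, Series B*, **74** (1998), 121–146.

[Connelly 1982] R. Connelly, Rigidity and energy, *Inventiones Mathematicae*, **66** (1982), 11–33.

[Grone, Johnson, Sá and Wolkowicz 1984] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz, Positive definite completions of partial Hermitian matrices, *Linear Algebra and its Applications*, **58** (1984), 109–124.

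[Hall, Hogben, Martin and Shader 2010] H. T. Hall, L. Hogben, R. Martin and B. Shader, Expected values of parameters associated with the minimum rank of a graph, *Linear Algebra and its Applications*, **433** (2010), 101–117.

[van der Holst 2003] H. van der Holst, Two tree-width-like graph invariants, *Combinatorica*, **23** (2003), 633–651.

[Laurent and Varvitsiotis 2014] M. Laurent and A. Varvitsiotis, A new graph parameter related to bounded rank positive semidefinite matrix completions, *Mathematical Programming*, **145** (2014), 291–325; section numbers refer to arXiv:1204.0734.

[Oba and Tanigawa 2024] R. Oba and S. Tanigawa, Super stable tensegrities and the Colin de Verdière number $\nu$, arXiv:2212.04556, version of 2024.

[Pataki 1998] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Mathematics of Operations Research*, **23** (1998), 339–358.

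[Pendavingh 1998] R. Pendavingh, On the relation between two minor-monotone graph parameters, *Combinatorica*, **18** (1998), 281–292.

[Shapiro 1982] A. Shapiro, Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis, *Psychometrika*, **47** (1982), 187–199.
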